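# A nonmonotone Direct Search Method with asymptotically polylogarithmic cost for box-constrained mixed-integer optimization of definable Hölder functions

Claude

*Autonomous unpublished manuscript*

**Abstract**
We give a deterministic nonmonotone Direct Search Method for box-constrained problems with $n$ continuous and $p$ integer variables. If the objective is continuous, every accumulation point is a global minimizer. If it is also Hölder continuous and definable in an o-minimal structure, the method comes within $\varepsilon$ of the global minimum in at most $(\log(1/\varepsilon))^{3n^2+9n+3}$ function evaluations, for all $\varepsilon$ below a problem-dependent threshold. No convexity, differentiability or growth condition is needed. Conversely, for every deterministic method some definable Lipschitz function of one variable requires $\Omega\big(\sqrt{\log(1/\varepsilon)/\log\log(1/\varepsilon)}\big)$ evaluations.

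**Keywords** Nonmonotone · Direct Search Methods · Box constraints · Mixed-integer variables · O-minimal structures · Evaluation complexity

## 1 Introduction

A Direct Search Method (DSM) evaluates the objective at trial points and selects its next estimate among them. A nonmonotone DSM tests those points against a reference value that may exceed the current function value, an idea that goes back to [14]. We consider the problem

$$\underset{(x;z)\in\mathcal F}{\text{minimize}}\ g(x;z),\qquad \mathcal F=X\times Z, \tag{1}$$

where $X\subset\mathbb R^n$ is a compact box, $n\ge1$, and $Z\ne\emptyset$ is the set of integer points of a compact box in $\mathbb R^p$. After rescaling, $X=[0,1]^n$. Only values of $g$ at feasible points are available.

García Palomares [11, Theorem 4] analyzes a nonmonotone DSM for (1) that separates the two kinds of variables. A subsequence of its iterates converges to a point that is stationary on a finite set of directions and minimal in a discrete neighborhood. No rate is given. Dense directions yield Clarke-type stationarity for Lipschitz mixed-variable problems [1, 13]. Dense trial points yield local minimizers [2] or global ones [22]. These results are also qualitative.

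Complexity bounds for approximate stationarity are known for nonmonotone direct search [8] and for nonsmooth zeroth-order methods [17, 19]. They are powers of $1/\varepsilon$. The faster published rates that we know of restrict the shape of the objective near a minimizer:

- Optimistic partition methods have polylogarithmic cost when the near-optimality dimension is zero [3, 18].
- The derivative-free rates in [16] assume smoothness and a Kurdyka–Łojasiewicz inequality of power type.
- Davis and Jiang [6] obtain a local bound of $O(\log^3(1/\varepsilon))$ subgradient calls. They assume quadratic growth and a smooth substructure, which hold for generic semialgebraic functions.
- Gebken and Ulbrich [12] obtain local superlinear convergence of serious steps from higher-order models of lower-$C^2$ functions with polynomial growth.

This paper obtains a polylogarithmic bound, for the global minimum and from function values alone, for *every* Hölder objective definable in *any* o-minimal structure. This class contains the academic test functions of [11] and, on boxes, the usual losses of neural networks with ReLU or sigmoid activations [5]. It also contains
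$$(a,b)\mapsto\big|b-|a|^{\sqrt2}\big|+e^{-1/|a|},$$
whose curved nonsmooth valley is flatter than any power.

Our main result is Theorem 2. Under the continuity assumption of [11], all accumulation points are global minimizers; this part is the classical density argument. For definable Hölder objectives, accuracy $\varepsilon$ costs at most $(\log(1/\varepsilon))^{3n^2+9n+3}$ evaluations once $\varepsilon$ is small enough. The method knows neither the structure nor the Hölder constants. It may use the polls of [11], but the rate comes from a new search step. The threshold on $\varepsilon$ depends on $g$, which is unavoidable.

The search step eliminates one continuous variable at a time, as in the classical nested scheme [21]. Exact partial minima cannot be computed cheaply, because a section of $g$ may hide a very narrow well. We replace them by a *visible minimum*, which is the main new tool. It can be approximated cheaply, and it preserves definability, Hölder continuity and the optimal value. We also borrow adaptive subdivision for functions of bounded variation [7], the use of many target values [15], and, for the lower bound, the interpolation adversary of Brent, Winograd and Wolfe [4].

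Section 2 introduces the visible minimum and the algorithm that approximates it. Section 3 treats the continuous variables and Sect. 4 treats problem (1). Section 5 proves lower bounds, and Sect. 6 closes with open questions.

**Notation**

- $\log$ is the base 2 logarithm, with $-\log0=\infty$, and $\ln$ is the natural logarithm.
- $\operatorname{meas}$ is Lebesgue measure on $\mathbb R$, and $\Pi$ is the projection onto $X$.
- $g^*$ is the optimal value of (1). We call $z$ *optimal* if $\min_x g(x;z)=g^*$.
- For $U\ge1$, let $\ell_U(a)=\min\{U,\max\{1,-\log a\}\}$ if $a>0$, and $\ell_U(a)=U$ if $a\le0$. This function is nonincreasing and $2^{U+1}$-Lipschitz.

## 2 Preliminaries

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^k$ that contains the semialgebraic sets and is closed under finite unions, complements, products and projections. Its members in $\mathbb R$ must be finite unions of points and intervals. Its members are called *definable*, and so are functions with a definable graph. An example is $\mathbb R_{\rm an,exp}$, generated by $\exp$ and the analytic functions restricted to compact boxes [10].

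Our assumptions, each for all $z\in Z$, are:

**A1:** $g(\cdot;z)$ is continuous on $X$.

**AH:** $|g(x;z)-g(x';z)|\le c\|x-x'\|^\gamma$ on $X$, for some $c>0$ and $\gamma\in(0,1]$.

**AD:** $g(\cdot;z)$ is definable in an o-minimal structure.

Sets described by first-order formulas in definable sets are definable. We also use the following facts; see [9, 10] for F1 and F2, and [20] for F3.

**F1:** The domain of a definable function of one variable splits into finitely many points and open intervals, on each of which the function is $C^1$ and monotone. The derivative is definable. In a definable family, the number of pieces is bounded.

**F2:** In a definable family of bounded subsets of $\mathbb R$, the number of components is bounded. Their endpoints, and hence the measure of the set, are definable functions of the parameter.

**F3:** Every o-minimal structure is contained in one in which $\exp$ is definable.

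By F3, we assume from now on that $\exp$ and $\log$ are definable.

### 2.1 The visible minimum

Fix an integer $K\ge1$. For $T\ge1$ put $\theta(T)=(2-1/T)/K$, so that $1/K\le\theta(T)<2/K$.

**Definition 1** Let $T\ge1$ and $S\ge K$. A measurable function $h$ with values in $[1,\infty]$, defined at least on $[K,S+1]$, *climbs to $T$ at $S$* if

$$\operatorname{meas}\big\{s\in[K,S]:\ h(s+1)<\min\{T,\,h(s)+\theta(T)\}\big\}\le\frac1{2T}, \tag{2a}$$

$$\operatorname{meas}\big\{s\in[S,S+1]:\ h(s)<T\big\}\le\frac1{2T}. \tag{2b}$$

Every $h$ climbs to $1$. If $h$ climbs to $T$ at $S$, it climbs to every $T'\in[1,T]$ at $S$.

**Definition 2** Let $F:\mathbb R\to[0,1/2]$ be continuous. Its *profile* at $y$ is $h_{F,y}(s)=-\log F(y+2^{-s})$. Its *visible depth* and *visible minimum* are

$$\mathcal D_K(F)=\sup\{T:\ h_{F,y}\text{ climbs to }T\text{ at }S\text{ for some }y\in[0,1],\ S\ge K\},$$

$$\mathcal M_K(F)=2^{-\mathcal D_K(F)}\in[0,1/2].$$

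Thus a well counts only if $F$ falls by a definite factor at nearly every scale on the way into it. All requirements in (2) tighten strictly as $T$ grows, so errors can be paid for with a small loss of depth.

**Lemma 1** *Let $1\le T\le U$, $\eta>0$ and $T'=T-4KU^2\eta\ge1$. Suppose that $|\min\{h,U\}-\min\{\tilde h,U\}|\le\eta$ on $[K,S+1]\setminus E$, where $\operatorname{meas}E\le\eta$. If $h$ satisfies either of (2a), (2b) for $(T,S)$, then $\tilde h$ satisfies the same condition for $(T',S)$.*

*Proof* We have $1/T'-1/T\ge4K\eta$. Therefore
$$T-T'\ge\eta,\qquad \theta(T)-\theta(T')\ge2\eta,\qquad \frac1{2T}+2\eta\le\frac1{2T'}.$$
Let $s\in[K,S]$ lie outside the set in (2a), with $s,s+1\notin E$. Then
$$\tilde h(s+1)\ge\min\big\{T-\eta,\ \min\{\tilde h(s),U\}+\theta(T)-2\eta\big\}\ge\min\{T',\,\tilde h(s)+\theta(T')\}.$$
The excluded values of $s$ have measure at most $1/(2T)+2\eta$, which proves (2a). For (2b), note that $h(s)\ge T$ and $s\notin E$ imply $\tilde h(s)\ge T-\eta\ge T'$. □

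**Lemma 2** *Let $U\ge T$ be an integer. If $h$ climbs to $T$ at some $S>K+KU$, then it climbs to $T$ at $S'=K+KU$.*

*Proof* Condition (2a) is inherited. Let $E$ be the set in (2a), and let $s\in[S',S'+1)$. If none of $s-1,\dots,s-KU$ lies in $E$, then $h\ge1$ and $\theta\ge1/K$ give $h(s)\ge\min\{T,1+U\}=T$. The remaining values of $s$ have measure at most
$$\sum_{l=1}^{KU}\operatorname{meas}\big(E\cap[S'-l,S'-l+1)\big)\le\frac1{2T}.\qquad\square$$

**Lemma 3** *There is a constant $C_K$ such that $\sup|F-\tilde F|\le\delta$ implies $|\mathcal M_K(F)-\mathcal M_K(\tilde F)|\le C_K\delta^{1/3}$.*

*Proof* We may assume $0<\delta\le1/4$. Take $U=\frac12\log(1/\delta)$. Since $\ell_U$ is $2^{U+1}$-Lipschitz, corresponding profiles truncated at $U$ differ by at most $\eta=2\sqrt\delta$. Lemma 1, applied in both directions, gives
$$\big|\min\{\mathcal D_K(F),U\}-\min\{\mathcal D_K(\tilde F),U\}\big|\le8KU^2\sqrt\delta.$$
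Here the case $T'<1$ is trivial, because $\mathcal D_K\ge1$. Truncation at $U$ increases $2^{-\mathcal D_K}$ by at most $\sqrt\delta$. Hence the visible minima differ by at most $\sqrt\delta\,(1+2K\log^2(1/\delta))$. □

**Lemma 4** *If $F:\mathbb R\to[0,1/2]$ is definable, Hölder continuous and zero at some $y\in[0,1]$, then $\mathcal M_K(F)=0$ for all large $K$.*

*Proof* Let $h=h_{F,y}$. By o-minimality, $F$ is either identically zero or positive on some interval $(y,y+r)$. In the first case $h=\infty$ on $[K,\infty)$ for large $K$, so $h$ climbs to every $T$.

In the second case $h$ is finite and definable for large $s$. Hölder continuity gives $h(s)\ge\gamma s-\log c$. By F1, $h'$ eventually exists and is monotone, so it has a limit in $[-\infty,\infty]$. This is also the limit of $h(s)/s$, and is therefore at least $\gamma$. Hence $h'\ge\gamma/2$ on some interval $[s_0,\infty)$.

If $K\ge\max\{s_0,4/\gamma\}$, the set in (2a) is empty for all $T$ and $S$. For each $T$, the set in (2b) is empty when $S$ is large. □

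Let $\mathcal C_k$ be the class of definable Hölder continuous functions $\mathbb R^k\to[0,1/2]$ that have a zero in $[0,1]^k$. In particular, $\mathcal C_0$ consists of the number $0$.

**Proposition 1** *Let $F\in\mathcal C_k$, $k\ge1$. For all large $K$:*

*(a) every section $F(u,\cdot)$, $u\in\mathbb R^{k-1}$, is monotone on each of at most $K$ intervals that cover $\mathbb R$;*

*(b) the function $u\mapsto\mathcal M_K(F(u,\cdot))$ belongs to $\mathcal C_{k-1}$.*

*Proof* Part (a) follows from F1 and continuity.

For the profile of $F(u,\cdot)$ at $y$, the inequalities inside (2a) and (2b) read
$$F(u,y+2^{-s-1})>\max\{2^{-T},\,2^{-\theta(T)}F(u,y+2^{-s})\},\qquad F(u,y+2^{-s})>2^{-T}.$$
They describe definable families of sets with parameter $(u,y,T,S)$. By F2, the parameters that satisfy (2) form a definable set. The function in (b) is the infimum of $2^{-T}$ over the fiber of this set at $u$, so it is definable.

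It is Hölder continuous by Lemma 3. If $(u^*,y^*)\in[0,1]^k$ is a zero of $F$, it vanishes at $u^*$ for all large $K$, by Lemma 4. □

### 2.2 The core algorithm

Algorithm 1 approximates $\min\{\mathcal D_K(F),U\}$ from an approximation $A:\mathbb R\to[1,U]$ of $\ell_U\circ F$. Its parameters $K$, $U$ and $1/\eta$ are positive integers.

A *cell of depth $j$* is an interval $[a,a+2^{-j}]\subseteq[0,1]$ with $a\in2^{-j}\mathbb Z$. Its *window* is $[a,a+2^{1-j}]$. To *poll* the cell is to call $A$ at the points
$$a+l\mu_j,\quad l=0,\dots,m,\qquad\text{where } m=96K^2U^2/\eta^2,\quad \mu_j=2^{1-j}/m.$$
The values obtained are its *replies*. A polled cell is *flat* if its replies differ by at most $3\eta$. It is a *leaf* if it is never bisected.

Consider a leaf $I$ of depth $J$, its ancestors $I_K\supset\dots\supset I_J=I$, and a poll point $v$ of $I$ that lies in $I$. For $s\in[K,J+2]$ put $j=\min\{\lfloor s\rfloor,J\}$, and define

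$$\hat h_{I,v}(s)=\text{the reply at the last poll point of }I_j\text{ that does not exceed }v+2^{-s}. \tag{3}$$

These are finitely many step functions.

```
w = SCAN(A, K, U, η)
..................................................................
1.  Poll all cells of depth K
2.  FOR j = K, ..., K+KU-1
       Among the polled cells of depth j that are not flat,
       take the leftmost 2KU/η (all of them if there are fewer)
       Bisect each one and poll both halves
    END-FOR
3.  RETURN the supremum of the T in [1,U] such that some
    function (3) climbs to T at some S in [K, J+1]
```

**Algorithm 1** SCAN() approximates the visible depth. Line 3 makes no call to $A$.

For any $A$, at most $2^K+4K^2U^2/\eta$ cells are polled. So, if $2^K\le N$ and $U\le N$,

$$\text{SCAN() calls }A\text{ at most }485K^4N^4/\eta^3\text{ times.} \tag{4}$$

By (2b), a function that climbs to $T$ takes a value at least $T$. Hence

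$$\text{the output }w\text{ does not exceed the largest reply.} \tag{5}$$

**Lemma 5** *Let $F:\mathbb R\to[0,1/2]$ be continuous, and monotone on each of at most $K$ intervals that cover $\mathbb R$. If $8KU^2\eta\le1$ and $|A-\ell_U\circ F|\le\eta$, then*
$$\big|w-\min\{\mathcal D_K(F),U\}\big|\le8KU^2\eta.$$

*Proof* The function $\Psi=\ell_U\circ F$ has total variation at most $KU$. Its variation exceeds $\eta$ on the window of any polled cell that is not flat. The windows of one depth split into two families, each with disjoint interiors. So at most $2KU/\eta$ polled cells of that depth are not flat, and Line 2 bisects all of them. Consequently every leaf is flat or has depth $K+KU$. The leaves cover $[0,1]$.

*Accuracy of (3).* Let $\hat h=\hat h_{I,v}$, and let $y\in I$ satisfy $v\le y\le v+\mu_J$. We claim that

$$|\hat h(s)-\min\{h_{F,y}(s),U\}|\le2\eta\quad\text{on }[K,J+2],\text{ outside a set of measure at most }\eta. \tag{6}$$

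Note that $\min\{h_{F,y}(s),U\}=\Psi(y+2^{-s})$. Fix $j$. The values of $s$ that use $I_j$ in (3) lie in $[j,j+2]$, and for them $v+2^{-s}$ is in the window of $I_j$. If $q$ is the poll point used, then $y+2^{-s}\in[q,q+2\mu_j]$. So the inequality in (6) holds unless $\Psi$ has variation greater than $\eta$ on $[q,q+2\mu_j]$.

There are at most $2KU/\eta$ such intervals, of total length at most $4KU\mu_j/\eta$. On $[j,j+2]$ the map $s\mapsto y+2^{-s}$ is monotone with speed at least $2^{-j}/6$. The corresponding values of $s$ thus have measure at most $48KU/(\eta m)$. Summing over at most $2KU$ depths gives $\eta$, which proves (6).

*Upper bound on $w$.* Suppose that $\hat h_{I,v}$ climbs to $T\le U$ at some $S\le J+1$. Apply (6) with $y=v$, and Lemma 1 with $2\eta$ in place of $\eta$. This gives $\mathcal D_K(F)\ge T-8KU^2\eta$.

*Lower bound on $w$.* Suppose that $h=h_{F,y}$, with $y\in[0,1]$, climbs to $T\le U$ at $S$. We show that $w\ge T'=T-8KU^2\eta$. We may assume $T'\ge1$ and, by Lemma 2, $S\le K+KU$. Take a leaf $I\ni y$ of depth $J$ and its last poll point $v\le y$. Let $\hat h=\hat h_{I,v}$.

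If $S\le J+1$, then $\hat h$ climbs to $T'$ at $S$, by (6) and Lemma 1.

If $S>J+1$, then $J<K+KU$, so $I$ is flat. Hence $\beta\le\hat h\le\beta+3\eta$ on $[J,J+2]$ for some $\beta$. Since $1/(2T)+2\eta<1$, some $s\in[J,J+1]$ lies outside the set in (2a) and satisfies the inequality in (6) at both $s$ and $s+1$. For this $s$,
$$\beta+5\eta\ \ge\ \min\{h(s+1),U\}\ \ge\ \min\{T,\ \beta-2\eta+1/K\}.$$
As $1/K\ge8\eta$, this forces $T\le\beta+5\eta$. Therefore $\hat h\ge T'$ on $[J,J+1]$, and $\hat h$ satisfies (2b) for $(T',J)$. Also, $h$ satisfies (2a) for $(T,J)$, so $\hat h$ satisfies it for $(T',J)$ by Lemma 1. Thus $\hat h$ climbs to $T'$ at $J$.

Taking suprema over $T$ in both bounds completes the proof. □

## 3 Box-constrained optimization with continuous variables

In this section $z$ is fixed, $f(x)=g(x;z)$ and $f^*=\min_Xf$. Algorithm 2 takes a guess $\tau$ of $f^*$, an integer $U\ge3$ and a vector $\mathbf K=(K_1,\dots,K_n)$ of positive integers. Its accuracies are

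$$\eta_0=1,\qquad \eta_k=\frac{\eta_{k-1}}{8K_kU^2},\quad k=1,\dots,n. \tag{7}$$

```
x = NESTED(z, τ, U, K)
..................................................................
1.  Define the procedures
       A_n(x)     = ℓ_U( g(Πx; z) - τ ),          x in R^n
       A_{k-1}(u) = SCAN(A_k(u,·), K_k, U, η_k),  u in R^{k-1},
                                                  k = n, ..., 1
2.  Compute the number A_0
3.  RETURN the best point Πx at which g(·; z) was evaluated
```

**Algorithm 2** NESTED() eliminates the continuous variables one at a time. It evaluates only feasible points.

**Theorem 1** *Let $f$ be definable and Hölder continuous on $X$. There is a vector $\mathbf K$, depending only on $f$, with the following property. For every integer $U\ge3$ and every $\tau$ such that*

$$|\tau-f^*|\le2^{-U-1}\eta_n, \tag{8}$$

*Algorithm 2 returns a point $x$ with $f(x)\le f^*+3\cdot2^{-U}$.*

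*Proof* The function $F_n=\min\{1/2,\ f\circ\Pi-f^*\}$ belongs to $\mathcal C_n$. For $k=n,\dots,1$, choose $K_k$ so that Proposition 1 holds for $F_k$, and set
$$F_{k-1}(u)=\mathcal M_{K_k}(F_k(u,\cdot)).$$
These choices do not involve $U$ or $\tau$. Since $F_0\in\mathcal C_0$, we have $F_0=0$.

We claim that $|A_k-\ell_U\circ F_k|\le\eta_k$ on $\mathbb R^k$. For $k=n$ this follows from (8) and the Lipschitz constant of $\ell_U$. Lemma 5 gives the step from $k$ to $k-1$, because of (7) and the identity $\ell_U(\mathcal M_K(F))=\min\{\mathcal D_K(F),U\}$.

For $k=0$ the claim gives $A_0\ge U-1$. Applying (5) at each level, we find an executed call with $A_n(x)\ge U-1>1$. Hence $f(\Pi x)-\tau\le2^{1-U}$, and (8) completes the proof. □

**Remark 1** Apart from $F_0=0$, the functions $F_k$ with $k<n$ need not equal the exact partial minima of $F_n$. The proof uses only that they belong to $\mathcal C_k$ and are independent of $U$. This is why the algorithm may miss narrow wells, and why no growth condition is required.

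## 4 Mixed integer optimization

The values of $z$, $\mathbf K$ and $\tau$ needed to apply Theorem 1 to (1) are unknown. Algorithm 3 identifies an optimal $z$ by evaluating one point of a dense sequence per iteration. It tries all small vectors $\mathbf K$, and it takes $\tau$ from grids below the best known value.

The user supplies a feasible point $(x_0;z_0)$, a number $\varphi_0\ge g(x_0;z_0)$, integers $R,B\ge0$ (the memory and the local budget), and a sequence $\{c_i\}$ dense in $\mathcal F$. We put $b_0=g(x_0;z_0)$ and $b_i=\varphi_0$ for $i<0$.

```
MAIN(x_0, z_0, φ_0, R, B, {c_i})
..................................................................
FOR i = 1, 2, ...                                    (N = i + 2)
1.  Evaluate g at no more than B feasible points, by any rule
2.  Evaluate g at c_i
    Let b be the best value found so far, attained at (x'; z')
3.  FOR U = 3, ..., N,  all K with 2^{K_k} ≤ N for every k,
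        and l = 0, ..., 32/η_n                       (η_n from (7))
        NESTED(z', b - l·2^{-U-1}·η_n, U, K)
    END-FOR
4.  Let b_i be the best value found so far
    Choose φ_i in [b_i, b_{i-R}]
    Let (x_i; z_i) be any evaluated point with g(x_i; z_i) ≤ φ_i
END-FOR
```

**Algorithm 3** MAIN() solves problem (1). Line 1 may run the continuous and integer polls of [11] around $(x_{i-1};z_{i-1})$, within the budget $B$. When $R\ge2$, Line 4 allows the function values to increase.

**Theorem 2** *Let $\{(x_i;z_i)\}$ be generated by Algorithm 3.*

*(a) Under **A1**, $g(x_i;z_i)\to g^*$, every accumulation point is a global minimizer of (1), and $z_i$ is optimal for all large $i$.*

*(b) Under **AH** and **AD**, $g(x_i;z_i)-g^*\le2^{R-i}$ for all large $i$. Moreover, there is $\varepsilon_0>0$, depending on the problem and on the user's choices, such that the following holds for $0<\varepsilon\le\varepsilon_0$. After at most*

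$$\big(\log(1/\varepsilon)\big)^{3n^2+9n+3} \tag{9}$$

*evaluations of $g$, the current iterate and all later ones satisfy $g(x_i;z_i)\le g^*+\varepsilon$.*

*Proof* (a) Density and continuity give $b_i\downarrow g^*$. Line 4 gives $g^*\le g(x_i;z_i)\le b_{i-R}$, and the first two claims follow. Since $Z$ is finite, every feasible point with value close enough to $g^*$ has an optimal integer part.

(b) Put $\Delta_i=b_i-g^*$. Theorem 1 assigns a vector $\mathbf K$ to each of the finitely many optimal $z$. For all large $i$, Line 3 tries all these vectors, $z'$ is optimal, and $b-g^*\le2$.

Fix such an $i$. Let $U$ be the largest integer in $[3,N]$ with $b-g^*\le2^{4-U}$. For this $U$ and the vector assigned to $z'$, the guesses in Line 3 form a grid on $[b-2^{4-U},b]$ with spacing $2^{-U-1}\eta_n$. One of them satisfies (8), so $\Delta_i\le3\cdot2^{-U}$.

If $U<N$, then $\Delta_{i-1}\ge b-g^*>2^{3-U}$, and so $\Delta_i\le\frac38\Delta_{i-1}$. If $U=N$, then $\Delta_i\le\frac34 2^{-i}$. In both cases
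$$2^i\Delta_i\le\tfrac34\max\{2^{i-1}\Delta_{i-1},\,1\}.$$
Hence $\Delta_i\le2^{-i}$ for all large $i$. By Line 4, $g(x_i;z_i)-g^*\le2^{R-i}$ for all large $i$.

It remains to count evaluations. Let $\tilde O$ hide constants and powers of $\log N$ that depend only on $n$. In Line 3 we have $K_k\le\log N$ and $1/\eta_k\le(8N^2\log N)^k$. By (4), one call to NESTED() makes at most
$$\prod_{k=1}^n485K_k^4N^4\eta_k^{-3}=\tilde O\big(N^{\sum_{k=1}^n(4+6k)}\big)=\tilde O\big(N^{3n^2+7n}\big)$$
evaluations. Line 3 makes $\tilde O(N^{2n+1})$ such calls. The first $i$ iterations therefore cost at most
$$1+i(B+1)+\tilde O\big(N^{3n^2+9n+2}\big)$$
evaluations. For $i=R+\lceil\log(1/\varepsilon)\rceil$ and small enough $\varepsilon$, this is at most (9). □

**Remark 2** A global minimizer satisfies the stationarity condition of [11, Definition 8] for every set of directions and every discrete neighborhood. So the conclusion of [11, Theorem 4] holds at every accumulation point of Algorithm 3. Given **A1**, part (b) uses **AH** and **AD** only for optimal $z$.

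## 5 Lower bounds

In this section a *method* is any deterministic rule that chooses each evaluation point from the exact function values seen before. We work with one continuous variable. The results extend to (1) by letting $g$ depend on that variable alone.

**Theorem 3** *There is an absolute constant $C$ with the following property. For every method there is a 2-Lipschitz function $f:[0,1]\to[0,1]$, definable in $\mathbb R_{\rm an,exp}$ and with minimum $0$, such that the $k$-th evaluation point satisfies*
$$f(x_k)\ge\exp\big(-Ck^2\log(k+1)\big)\qquad\text{for all }k\ge1.$$
*Hence accuracy $\varepsilon$ requires $\Omega\big(\sqrt{\log(1/\varepsilon)/\log\log(1/\varepsilon)}\big)$ evaluations.*

*Proof* Let $\lambda(y)=1/(1-\ln y)$ on $(0,1]$, with $\lambda(0)=0$. Take $\xi\in[1/2,3/4]$ and two functions $P_{+1},P_{-1}$ that are analytic on the disc $|\zeta|<2$, real on its real points, and bounded by $1/4$ in modulus. Put
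$$X_\sigma(y)=\xi+\sigma y\big(1+P_\sigma(\lambda(y))\big),\qquad 0\le y\le1,\quad\sigma=\pm1.$$
Cauchy's estimate gives $|P_\sigma'|\le1/4$ on $[0,1]$. Therefore
$$\sigma X_\sigma'=1+P_\sigma(\lambda)+\lambda^2P_\sigma'(\lambda)\in[1/2,3/2].$$
Also $X_{-1}(1)\le0$ and $X_{+1}(1)\ge1$. So the relations $f(X_\sigma(y))=y$ define a function on $[0,1]$. It is 2-Lipschitz and definable in $\mathbb R_{\rm an,exp}$, with $f(\xi)=0$ and $f(x)\ge\frac23|x-\xi|$.

We choose $(\xi,P_{\pm1})$ while the method runs, starting from $\xi=1/2$ and $P_{\pm1}=0$. Define
$$L_0=1,\qquad \delta_k=2^{-k-3}e^{-L_k}(6L_k^2)^{-k},\qquad L_{k+1}=1+\ln(3/\delta_k).$$
The sequence $\{L_k\}$ is increasing. Suppose that $k$ queries have been answered, with $x_j=X_{\sigma_j}(y_j)$ and $\lambda(y_j)\ge1/L_k$ for $j\le k$.

Let $W(\zeta)=e^{1/\zeta-1}$, so that $W(\lambda(y))=1/y$. Let $Q_\sigma$ be the Lagrange interpolant of $W$ at the distinct nodes $\lambda(y_j)$ with $\sigma_j=\sigma$, or zero if there are none.

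Within distance $1/(2L_k^2)$ of $[1/L_k,1]$ we have $|1/\zeta|\le L_k+1$, and so $|W(\zeta)|\le e^{L_k}$. By Cauchy's estimate, the divided differences of $W$ of order $r$ at these nodes are at most $e^{L_k}(2L_k^2)^r$ in modulus. Newton's interpolation formula then gives
$$|Q_\sigma(\zeta)|\le e^{L_k}\sum_{r<k}(6L_k^2)^r\le e^{L_k}(6L_k^2)^k\qquad\text{for }|\zeta|\le2.$$

Consequently the update
$$\xi\leftarrow\xi+\delta_k,\qquad P_\sigma\leftarrow P_\sigma-\sigma\delta_kQ_\sigma \tag{10}$$
changes $\xi$ and each $P_\sigma$ by at most $2^{-k-3}$. It preserves all the equations $x_j=X_{\sigma_j}(y_j)$.

Given the next query $x_{k+1}$, perform (10) if $|x_{k+1}-\xi|<\delta_k/2$, and change nothing otherwise. Afterwards $|x_{k+1}-\xi|\ge\delta_k/2$. Answer with the value $y_{k+1}$ of the current function. Then $y_{k+1}\ge\delta_k/3=e^{1-L_{k+1}}$, that is, $\lambda(y_{k+1})\ge1/L_{k+1}$. This completes the induction step.

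Since $\sum_{k\ge0}2^{-k-3}=1/4$, the parameters remain admissible and converge, uniformly on the disc, to admissible limits. The limit function agrees with every answer, so $f(x_k)\ge e^{1-L_k}$.

Finally, $L_{k+1}=L_k+1+\ln24+k\ln(12L_k^2)$. Summing and using monotonicity gives
$$L_k\le1+5k+k^2\ln(12L_k^2).$$
Since $\ln(12L^2)=O(\sqrt L)$, we first get $L_k=O(k^4)$. Substituting this back gives $L_k=O(k^2\log(k+1))$. □

The next result shows that no method keeps a polylogarithmic bound if either **AH** or **AD** is dropped. Part (b) is the classical hidden-well construction.

**Proposition 2** *For every method there exist:*

*(a) a continuous definable function on $[0,1]$ on which the best error after $k$ evaluations is $\Omega\big(1/(k^2\log(k+1))\big)$;*

*(b) a 1-Lipschitz function on $[0,1]$ on which that error is at least $k^{-2}$ for infinitely many $k$.*

*Proof* (a) Running the given method on $\lambda\circ f$ defines a method for $f$. Apply the proof of Theorem 3 to the latter. The function $\lambda\circ f$ is continuous and definable, has minimum $0$, and satisfies $\lambda(f(x_k))\ge1/L_k$.

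(b) Start with $f=0$. Suppose that the current function attains its minimum on an interval of length $r$. Continue the run until $k\ge6/r$ evaluations have been made, with $k$ larger than at the previous stage. That interval has an open subinterval of length $r/(k+1)$ containing no query. Lower $f$ there by a trapezoid with slopes $\pm1$ whose flat bottom is the middle third. Its depth is $r/(3(k+1))\ge k^{-2}$. Repeat indefinitely. The limit is 1-Lipschitz and agrees with all the answers. □

**Remark 3** The first stage of (b) produces a piecewise linear 1-Lipschitz function with at most five pieces, and $k$ can be arbitrarily large. Hence the threshold $\varepsilon_0$ in Theorem 2 cannot be uniform, even on this small class.

## 6 Conclusion and final remarks

Algorithm 3 is a nonmonotone DSM for (1) whose accumulation points are global minimizers whenever the objective is continuous. For definable Hölder objectives and fixed $n$, its cost is asymptotically bounded by a power of $\log(1/\varepsilon)$. By Theorem 3, some positive power is necessary for every deterministic method.

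The result is theoretical. The exponent in (9) is large, the threshold $\varepsilon_0$ absorbs the search for an optimal integer vector, and we have counted only function evaluations. We report no numerical experiments.

Three questions remain open. The best exponent lies between $1/2$ and $3n^2+9n+3$, and we do not know whether it must grow with $n$. Our lower bounds do not cover randomized methods. It would also be useful to extend the visible minimum to general definable constraints.
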